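# Recovering lineage trees from clone counts when sister cell fates are dependent

Claude

*Autonomous unpublished manuscript*

Barcodes introduced at a single moment can reveal a differentiation tree through fluctuations in clone composition. Weinreb and Klein proved this for branching processes in which sister cells choose their fates independently, and showed that their algorithm can fail otherwise. Here we remove the independence assumption. We weight each clone by a random exponential function of its counts and read the tree from the equal entries of a matrix of weighted second moments. For arbitrary offspring laws, with no moment assumptions, this almost surely recovers every internal edge that is not *silent*, meaning that the laws of parent and child do not satisfy one explicit identity. On binary trees the condition is optimal: two laws with exponential moments guarantee that their edge is identifiable, whatever the rest of the model, if and only if the edge is not silent. When both laws have tails lighter than every exponential, we classify the silent edges of binary trees into two types. When the tree is binary and no progenitor leaves more than nine daughters, the method returns exactly the identifiable clades. This last statement fails with ten daughters.

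clonal barcodes | multitype branching processes | identifiability

A clonal barcoding experiment records how many cells of each mature type descend from each labeled founder. The intermediate progenitors are not seen, and the aim is to infer how they are arranged. Branching processes have been fitted to such counts to compare candidate pathways and to estimate rates (1, 2). Other methods infer differentiation maps from whole cell genealogies (3–5), which require barcodes that continue to change.

Weinreb and Klein (6) showed that a single round of labeling can be enough. Their main theorem (Theorem 4 of ref. 6) states that repeatedly joining the cell types with the largest normalized covariance reconstructs the tree, provided that every progenitor distributes its daughters multinomially. We know of no stronger guarantee for this model. The hypothesis excludes strictly asymmetric division and correlated sister fates, and ref. 6 gives an example with correlated sisters in which the algorithm returns the wrong tree.

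Here we determine what can be recovered without the hypothesis. Means and covariances no longer suffice, even if each cell leaves at most two daughters. One reweighting of the clones, however, exposes every edge that is not silent (Theorem 1). On binary trees, and for laws with exponential moments, no weaker condition on the two ends of an edge can guarantee its recovery by any method (Theorem 2). We then classify the silent edges for light-tailed laws (Theorem 3) and solve the identifiability problem exactly for binary trees with at most nine daughters per progenitor (Theorem 4).

Several ingredients are classical. The equalities that we use extend the conformal symmetry of ref. 6. For general functions they are Leontief's separability conditions (7), which Farhoodi et al. (8) showed to characterize, locally, the analytic functions computed on a given binary tree. Overlapping separable sets of variables are known to force an additive representation (9, 10). Recovering a tree from equal entries of a matrix is the subject of symbolic ultrametrics and modular decomposition (11, 12), and a related recovery problem arises for nested Archimedean copulas (13). These results do not say when a competing tree is itself a branching process, which requires nonnegative coefficients, or which offspring laws are exceptional. Most of our work concerns those two questions.

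> **Significance.** Sister cells often coordinate their fates, and this can mislead lineage inference based on the strength of clonal correlations. We give a method for tree-structured branching processes that allows any dependence between sisters. It can miss a branch point only when two consecutive offspring laws satisfy an explicit identity. For light-tailed laws on binary trees, this requires a progenitor that is already committed, or whose two outputs are independent apart from the chance of producing nothing.

## Results

**Branching Model with Arbitrary Offspring Laws.** Let $T$ be a finite rooted tree with leaf set $L$, in which every internal node has at least two children. The *clade* $L_u$ is the set of leaves below node $u$. Each cell at an internal node $u$ sends a random vector of daughters to the children of $u$, independently of all other cells. Its probability-generating function (PGF) is $\psi_u$. We require only that each child receives a cell with positive probability.

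Each cell at a leaf $i$ contributes a random number of recorded cells, with a nonconstant PGF $\psi_i$ that we call the *readout*. This allows for terminal expansion and incomplete sampling. Ref. 6 takes $\psi_i(z)=z$. Define

$$\Psi_i=\psi_i(z_i)\quad(i\in L),\qquad \Psi_u=\psi_u(\Psi_{u_1},\dots,\Psi_{u_k}),$$

where $u_1,\dots,u_k$ are the children of $u$. The function $\Psi=\Psi_{\rm root}$ is the PGF of the recorded counts $X=(X_i)_{i\in L}$ of one clone.

An unbranched stage with PGF $g$ directly above $u$ is absorbed by replacing $\psi_u$ with $g\circ\psi_u$. We call this *inserting a stage* above $u$. A law is *multinomial* if $\psi_u=f_u(\sum_j p_jx_j)$, where $f_u$ is the PGF of the total number $N_u$ of daughters.

Two sets *overlap* if they intersect and neither contains the other. A clade is *identifiable* if no model with the same distribution of $X$, on any tree and with any laws and readouts, has a clade that overlaps it. Every binary tree that explains the data must then contain that clade.

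**Weighted Second Moments.** For $s\in(0,1)^L$, give each clone the weight $W=\prod_i s_i^{X_i}$. For $i\ne j$, put

$$R_{ij}(s)=\frac{\mathbb E[X_iX_jW]}{\mathbb E[X_iW]\,\mathbb E[X_jW]}=\frac{\partial_i\partial_j\Psi}{\partial_i\Psi\,\partial_j\Psi}(s).\tag{1}$$

All three expectations are of bounded variables. At $s=(1,\dots,1)$, and with finite variances, $R_{ij}-1$ is the normalized covariance of ref. 6.

Consider an *internal edge*, from a node $v$ to an internal child $c$. Choose two children $a,b$ of $c$ and another child $d$ of $v$. Write $F=\psi_v$, with arguments $w,z$ for $c,d$, and write $G=\psi_c$, with arguments $x,y$ for $a,b$. Letter subscripts on $F$ and $G$ denote partial derivatives. Define

$$\delta=\left.\left(\frac{F_{ww}}{F_w}-\frac{F_{wz}}{F_z}\right)\right|_{w=G}+\frac{G_{xy}}{G_xG_y}.\tag{2}$$

The edge is **silent** if, for some choice of $a,b,d$, the function $\delta$ vanishes whenever all its arguments lie in $(0,1)$. On a binary tree there is only one such function, $\delta(x,y,z)$. Silence depends only on the two laws $F$ and $G$.

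**Reading the Tree from Equal Entries.** A nonempty set $S\subseteq L$ is a *module* of $R(s)$ if $R_{ik}=R_{jk}$ for all $i,j\in S$ and $k\notin S$. It is *strong* if it overlaps no other module. Let $\mathcal S(s)$ be the family of strong modules. Its members are nested or disjoint, so it defines a tree, which can be computed in $O(|L|^2)$ time (12).

**Theorem 1.** *For arbitrary offspring laws and readouts, and for Lebesgue-almost every $s\in(0,1)^L$, the following hold.*

1. *No member of $\mathcal S(s)$ overlaps a clade of $T$. If the internal edge above $c$ is not silent, then $L_c\in\mathcal S(s)$ and $L_c$ is identifiable.*
2. *If $T$ is binary, then $\mathcal S(s)$ is exactly the family of clades of the tree obtained by contracting the silent edges.*
3. *If every offspring law is multinomial, with $\mathbb P(N_c\ge2)>0$ at every internal node $c$ other than the root, then $\mathcal S(s)$ is exactly the family of clades of $T$. This holds for every $s$.*

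Part 3 is the setting of ref. 6. Its condition on $N_c$ is needed there too, since otherwise the normalized covariances on the two sides of the edge tie. All proofs are in the *SI Appendix*.

The failure case of ref. 6 has $F=(w^4z^6+w^6z^4)/2$ and $G=(xy^9+x^9y)/2$. Here $\delta(1,1,1)=-6/25$. The negative sign misleads the joining algorithm, but the edge is not silent and Theorem 1 recovers it.

The weights cannot be omitted. Take three leaves, with

$$F=\frac{w+z+wz}{3},\qquad G=\frac{(x+y)^2}{4}.$$

Use perfect readouts at $a$ and $b$, and the readout $(1+z)^2/4$ at $d$. Then $\mathbb EX_i=2/3$ and $\mathbb E[X_i(X_i-1)]=\mathbb E[X_iX_j]=1/3$ for all $i\ne j$. Permuting the leaves therefore gives models on all three binary trees with identical means and covariances. Yet $\delta=(1-G)/[2G(1+G)]$ is positive on the open cube, so every $s\in(0,1)^3$ reveals the true tree.

**The Weakest Condition That Guarantees Recovery.** A law has an *exponential moment* if its PGF converges at $(r,\dots,r)$ for some $r>1$.

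**Theorem 2.** *Let $F$ and $G$ be bivariate offspring laws with exponential moments. The clade $L_c$ is identifiable in every binary model with $\psi_v=F$ and $\psi_c=G$ if and only if the edge is not silent.*

*More precisely, take any such model in which the edge is silent. One can insert stages with exponential moments above $a$ and $d$ so that the resulting distribution of $X$ is also generated on the tree with the subtrees at $a$ and $d$ exchanged.*

For these laws, "not silent" is therefore the weakest hypothesis on the two ends of an edge that can replace independence of sister fates.

**Two Ways to Hide a Branch Point.** Call a law *light-tailed* if its PGF is entire. Bounded laws and Poisson laws are examples.

**Theorem 3.** *Let $F$ and $G$ be bivariate and light-tailed. The edge is silent if and only if one of the following holds for positive arguments. In both cases $A$ and $B$ are power series with nonnegative coefficients, and $\rho$ is a function of $z$ alone.*

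- *Type I:* $\;G=A(x)+B(y)$ *and* $F_z=\rho(z)F_w$.
- *Type II:* $\;G=A(x)B(y)-\eta$ *for some* $\eta\ge0$, *and* $F_z=\rho(z)(w+\eta)F_w$.

In type I, no cell at $c$ has daughters in both $a$ and $b$, so the cell is already committed. In type II, the two daughter counts become independent once mass $\eta$ is added at $(0,0)$ and the law is renormalized.

**Corollary.** *Let $G$ be bivariate and light-tailed. The clade $L_c$ is identifiable in every binary model with $\psi_c=G$ and light-tailed $\psi_v$ if and only if $G$ has neither of the two forms in Theorem 3.*

For example, if cells at $c$ always leave exactly $N$ daughters, the only exceptional laws are $px^N+(1-p)y^N$ and $x^jy^{N-j}$. Even these are recovered when the parent's law does not satisfy the matching equation. Thus the strictly asymmetric division $G=xy$ is recovered below every multinomial parent.

The tail assumption is needed for the classification. The laws $G=1/(3-x-y)$ and $F=w/(2-wz)$ have geometric tails and form a silent edge of neither type.

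**Exact Identifiability for Small Numbers of Daughters.** Theorem 2 modifies the model below a silent edge. With few daughters, no modification is needed.

**Theorem 4.** *Let $T$ be binary, with arbitrary readouts. Suppose that cells at $v$ leave at most nine daughters and that $\psi_c$ is light-tailed. Then $L_c$ is identifiable if and only if the edge from $v$ to $c$ is not silent. In particular, if no progenitor leaves more than nine daughters, then for almost every $s$ the family $\mathcal S(s)$ consists of exactly the identifiable clades.*

*The bound nine is sharp. There is a silent pair $F,G$, with at most ten daughters per cell, whose clade is identifiable under one choice of readouts and not under another.*

From ten daughters onward, no criterion based only on the offspring laws can decide identifiability in every individual model.

**Procedure for Finite Data.** Given $n$ independent clones:

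1. Draw $s$ from any density on $(0,1)^L$, independently of the data.
2. Estimate $R(s)$ by replacing the expectations in Eq. 1 with sample means.
3. Treat two entries as equal if they differ by less than $n^{-1/3}$.
4. Return the strong modules.

Almost surely, the output equals $\mathcal S(s)$ for all sufficiently large $n$ (*SI Appendix*, section 5). Barcodes with no recorded cells may be omitted, and their number need not be known.

## Discussion

Dependence between sister fates can reverse the ranking of clonal correlations, but it preserves the equalities among them. Those equalities also survive exponential weighting, and a random weight almost surely removes accidental ties. The ties that remain across an edge are the silent ones, which we have characterized and, under the assumptions of Theorems 2 and 4, shown to be real obstacles.

We retain the other assumptions of the main theorem of ref. 6. Cells reproduce independently, differentiation follows a tree, and clones are counted after it has finished. Cross-tree transitions and snapshots of ongoing self-renewal are not covered. Theorems 2–4 concern binary branchings. At a node with more children and a nonmultinomial law, $\mathcal S(s)$ may also group some of those children. Finally, our finite-sample statement is one of consistency. Nearly silent edges may require many clones, and we have not optimized the weights or tested the procedure on experimental data.

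## Materials and Methods

The proofs use standard facts about analytic functions, including Picard's little theorem and the Casorati–Weierstrass theorem, together with Hoeffding's inequality. The convolution estimate in Lemma 3 is of a kind familiar from subexponential distributions (14). The comparison of fibers in section 3 resembles arguments about common factors of entire functions (15). The two types in Theorem 3 parallel the additive and multiplicative forms of polynomials in ref. 16.

## SI Appendix

A power series with nonnegative coefficients that depends on a variable has a positive derivative in that variable wherever it converges on a neighborhood and all arguments are positive. This justifies the divisions below. For a binary edge we write $P(x,y,z)=F(G(x,y),z)$, so that $\Psi_v=P(\Psi_a,\Psi_b,\Psi_d)$.

### 1. Tree reconstruction

For an internal node $u$, write $\Psi=H_u(\Psi_u,z_{L\setminus L_u})$, where $H_u$ is the PGF of the process stopped at $u$. Let $h_u>0$ and $h_u'$ be the first two derivatives of $H_u$ in its first argument, evaluated at the point determined by $s$.

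**Lemma 1.** *If $i\in L_a$ and $j\in L_b$ for distinct children $a,b$ of a node, then $R_{ij}(s)$ depends only on $a,b$ and $s$. Call it $r(a,b)$. In the notation of Eq. 2,*

$$r(a,b)-r(c,d)=\delta/h_c,\tag{3}$$

*where the argument of $\delta$ belonging to each node $u$ is set to $\Psi_u(s)$.*

*Proof.* Let $c$ be the parent of $a,b$, and let $G=\psi_c$. The chain rule gives

$$\partial_i\Psi=h_cG_x\,\partial_i\Psi_a,\qquad \partial_j\Psi=h_cG_y\,\partial_j\Psi_b,$$

$$\partial_i\partial_j\Psi=(h_c'G_xG_y+h_cG_{xy})\,\partial_i\Psi_a\,\partial_j\Psi_b.$$

Hence

$$r(a,b)=\frac{h_c'}{h_c^2}+\frac{G_{xy}}{h_cG_xG_y}.\tag{4}$$

If $c$ has a parent $v$, then $h_c=h_vF_w$ and $h_c'=h_v'F_w^2+h_vF_{ww}$. Therefore

$$r(a,b)=\frac{h_v'}{h_v^2}+\frac1{h_c}\left(\frac{F_{ww}}{F_w}+\frac{G_{xy}}{G_xG_y}\right).$$

Eq. 4, applied at $v$, gives $r(c,d)=h_v'/h_v^2+F_{wz}/(h_cF_z)$. Subtracting proves Eq. 3. ∎

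*Proof of Theorem 1.* By Lemma 1 every clade is a module, so no strong module overlaps a clade.

The arguments $\Psi_u(s)$ of $\delta$ depend on disjoint sets of coordinates and have nonzero gradients. As $s$ varies, they therefore cover an open set. If the edge is not silent, Eq. 3 is a nonzero real-analytic function of $s$, and its zero set has measure zero. Fix $s$ outside these finitely many null sets. Across every edge that is not silent, we then have

$$r(a,b)\ne r(c,d)\quad\text{for all choices of }a,b,d.\tag{5}$$

*Part 1.* Assume Eq. 5, and suppose that a module $S$ overlaps $L_c$. The sets $L_c\setminus S$ and $L_c\cap S$ are nonempty, and $c$ has at least two children. We can therefore choose $i\in L_c\setminus S$ and $j\in L_c\cap S$ below different children $a,b$ of $c$. For every $k\in S\setminus L_c$,

$$R_{ij}=R_{ik}=R_{jk},$$

first because $S$ is a module and then because $L_c$ is.

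If some such $k$ lies in $L_v$, this contradicts Eq. 5. Otherwise fix such a $k$ and take $l\in L_v\setminus L_c$, so that $l\notin S$. Since $S$ and $L_v$ are modules,

$$R_{jl}=R_{kl}=R_{kj}=R_{ij},$$

which again contradicts Eq. 5. Hence $L_c$ is strong.

Any model with the same distribution of $X$ has the same matrix $R(s)$. Its clades are therefore modules, and none overlaps $L_c$. So $L_c$ is identifiable.

*Part 2.* A set with at least two leaves that overlaps no clade is a union of at least two child clades of its most recent common ancestor. On a binary tree it is therefore a clade. If the edge above $c$ is silent, then $r(a,b)=r(c,d)$. This makes $L_b\cup L_d$ a module, and it overlaps $L_c$. Together with part 1, this proves part 2.

*Part 3.* For multinomial laws the parenthesis in Eq. 2 vanishes, and $\delta=f_c''/(f_c')^2>0$. Thus Eq. 5 holds for every $s$, and every clade is strong.

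By Eq. 4, $r$ takes the same value on all pairs of children of a given node. Every union of its child clades is therefore a module. A union of at least two of them, but not all, overlaps another such union. Hence there are no further strong modules. ∎

### 2. Exchanging subtrees across a silent edge

**Lemma 2.** *Let $F,G$ be bivariate laws that converge on $[0,r)^2$, where $1<r\le\infty$, and suppose that the edge is silent. Put*

$$V(w)=\frac{F_z(w,1)}{F_w(w,1)},\qquad \theta(w)=\int_1^w\frac{dt}{V(t)}.$$

*There are analytic functions $\rho,\alpha,\beta$, with $\rho,\alpha',\beta'>0$ and $\alpha(1)=\beta(1)=0$, such that*

$$F_z=\rho(z)V(w)F_w,\qquad \theta(G(x,y))=\alpha(x)+\beta(y).\tag{6}$$

*These identities hold near $(1,1)$, and for all positive arguments if $r=\infty$.*

*Proof.* Let $\Lambda=\partial_w\log(F_w/F_z)$, so that $\delta=\Lambda(G,z)+G_{xy}/(G_xG_y)$. Since $\delta\equiv0$, we have $\partial_z\Lambda=0$ on an open set, and hence on $(0,r)^2$ by analyticity. Thus $\Lambda=-V'/V$, which gives the first identity. Moreover,

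$$\partial_x\partial_y\,\theta(G)=\frac{G_xG_y}{V(G)}\,\delta=0$$

on $(0,1)^2$. This continues analytically to every square $(0,r')^2$ with $r'\le r$ on which $G<r$. Integrating gives the second identity. ∎

**Lemma 3.** *Let $\sigma$ be real-analytic near $1$, with $\sigma(1)=1$ and $\sigma'(1)>0$. There is a PGF $g$ such that $g$ and $\sigma\circ g$ are both nonconstant PGFs with exponential moments.*

*Proof.* Let $Z(x)=\sum_{n\ge1}Z_nx^n$ with $Z_n=2^{-n}n^{-2}$. Splitting the sum at $n/2$ gives

$$\sum_{j=1}^{n-1}\frac1{j^2(n-j)^2}\le\frac{8}{n^2}\cdot\frac{\pi^2}{6}<\frac{14}{n^2}.$$

By induction, $Z^k\le14^{k-1}Z$ coefficientwise.

Put $g=1-\varepsilon Z(1)+\varepsilon Z$, which is a PGF for small $\varepsilon>0$. Let $\sigma_k$ be the Taylor coefficients of $\sigma$ at $1-\varepsilon Z(1)$. For all small $\varepsilon$ we have $\sigma_0>0$, $\sigma_1\ge\sigma'(1)/2$, and $|\sigma_k|\le M^k$ for $k\ge1$, with $M$ independent of $\varepsilon$.

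For $n\ge1$, the coefficient of $x^n$ in $\sigma\circ g=\sum_k\sigma_k(\varepsilon Z)^k$ differs from $\varepsilon\sigma_1Z_n$ by at most

$$\varepsilon Z_n\sum_{k\ge2}M^k(14\varepsilon)^{k-1}.$$

For small $\varepsilon$, uniformly in $n$, this coefficient is therefore positive and $O(Z_n)$. The series converges for $|x|\le2$, and its value at $1$ is $\sigma(1)=1$. ∎

*Proof of Theorem 2.* Theorem 1 handles edges that are not silent. For a silent edge, apply Lemma 2 and put $\gamma(z)=\int_1^z\rho$. In the local coordinates $\theta(w)$ and $\gamma(z)$, the first identity in Eq. 6 says that the two partial derivatives of $F$ agree. Thus $F=\varphi(\theta(w)+\gamma(z))$ near $(1,1)$ for some function $\varphi$, and

$$P(x,y,z)=\varphi\big(\alpha(x)+\beta(y)+\gamma(z)\big)$$

near $(1,1,1)$. With $\sigma=\gamma^{-1}\circ\alpha$, it follows that

$$P(x,y,z)=P\big(\sigma^{-1}(z),\,y,\,\sigma(x)\big).$$

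Lemma 3 supplies PGFs $g,\tilde g$ for which $\sigma\circ g$ and $\sigma^{-1}\circ\tilde g$ are also PGFs. Then

$$P\big(g(x),\,y,\,\tilde g(z)\big)=P\big((\sigma^{-1}\circ\tilde g)(z),\,y,\,(\sigma\circ g)(x)\big).$$

Both sides are PGFs and they agree on an open subset of $(0,1)^3$, so they are identical.

Substitute $(\Psi_a,\Psi_b,\Psi_d)$ for $(x,y,z)$. The left side describes the original tree with stages $g$ and $\tilde g$ inserted above $a$ and $d$. The right side describes a model in which those two subtrees are exchanged. Leaving all other laws unchanged, we obtain the same $\Psi$ from both. The second model has the clade $L_b\cup L_d$, which overlaps $L_c$. ∎

### 3. Classification of silent edges

*Proof of Theorem 3.* Each type gives $\delta=0$ by substitution. Conversely, suppose that the edge is silent, and apply Lemma 2 with $r=\infty$. The function $V$ is a quotient of entire functions, so it is meromorphic on $\mathbb C$. We show that it is affine.

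For $t>0$, let $u_t(x)=G(x,t)$. This is a nonconstant entire function, and it tends to infinity as $x\to+\infty$. Differentiating Eq. 6 gives

$$G_y(x,t)=\beta'(t)\,V(u_t(x)).\tag{7}$$

This holds for $x>0$, and hence for all complex $x$ by the identity theorem. The left side is entire, so $V$ has no pole on $u_t(\mathbb C)$.

*The functions $u_t$ all have the same fibers.* Suppose that $u_t(x)=u_t(x')$ for one $t>0$. By Eq. 7, the functions $y\mapsto G(x,y)$ and $y\mapsto G(x',y)$ both solve

$$\frac{d\omega}{dy}=\beta'(y)V(\omega)$$

for real $y$ near $t$, with the same value at $t$. Since $V$ is holomorphic near that value, they agree near $t$. Both are entire in $y$, so they agree for all $y$.

*Each $u_t$ is an affine function of $u_1$.* By the preceding step, $u_t=\Phi_t\circ u_1$ for an injective map $\Phi_t$ on $u_1(\mathbb C)$. This map is continuous because $u_1$ is open.

Given $x_0$, choose a disk about it that contains no critical point of $u_1$ other than possibly $x_0$. On the image of this disk, with $u_1(x_0)$ removed, $\Phi_t$ is locally $u_t\circ u_1^{-1}$. By continuity it is holomorphic at $u_1(x_0)$ too. So $\Phi_t$ is holomorphic on $u_1(\mathbb C)$.

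By Picard's theorem, $u_1(\mathbb C)$ omits at most one point of $\mathbb C$. An injective holomorphic function has no isolated essential singularity, by the Casorati–Weierstrass and open mapping theorems. Hence $\Phi_t$ is rational, and injectivity makes its degree one. Letting $x\to+\infty$ shows that it fixes $\infty$. It is therefore affine.

*Conclusion.* Every $u_t$ lies in the two-dimensional space spanned by $1$ and $u_1$. So does the derivative of $u_t$ with respect to $t$ at $t=1$, which by Eq. 7 is $\beta'(1)V(u_1)$. Thus $V$ is affine.

Because $V>0$ on $(0,\infty)$, it is a positive constant or a positive multiple of $w+\eta$ with $\eta\ge0$. In the first case Eq. 6 gives $G_{xy}=0$, which is type I. In the second, $\log(G+\eta)$ is a sum of a function of $x$ and a function of $y$. Then $G+\eta=A(x)B(y)$ with

$$A(x)=G(x,1)+\eta,\qquad B(y)=\frac{G(1,y)+\eta}{1+\eta},$$

and both have nonnegative coefficients. In either case the equation for $F$ is the first identity in Eq. 6, with a constant absorbed into $\rho$. ∎

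### 4. Exact identifiability

*Proof of Theorem 4.* By Theorem 1, the first assertion reduces to constructing a competing model for a silent edge. It suffices to write

$$P(x,y,z)=H\big(x,K(y,z)\big)\tag{8}$$

where $H$ and $K$ have nonnegative coefficients and $K(1,1)<\infty$. Rescaling $K$ and the second argument of $H$ turns both into PGFs. They define a model with the same $\Psi$ and with the clade $L_b\cup L_d$. We consider the two types of Theorem 3.

*Type I.* Write $F=\sum_{n=0}^DF_n(z)w^n$ with $F_D\ne0$, where $F_n$ now denotes a coefficient. The equation $F_z=\rho F_w$ gives $F_D'=0$ and $F_{D-1}'=D\rho F_D$. So $\rho$ is a polynomial with nonnegative coefficients, and the same is true of $C(z)=\int_0^z\rho$.

The function $F(w-C(z),z)$ has zero derivative in $z$. Hence $F=\varphi(w+C(z))$ with $\varphi(w)=F(w,0)$. Eq. 8 holds with $K=B(y)+C(z)$ and $H(x,t)=\varphi(A(x)+t)$.

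*Type II.* Write $F=\sum_nF_n(z)(w+\eta)^n$. The equation for $F$ gives $F_n'=n\rho F_n$. Each $F_n$ is therefore a constant multiple of $E^n$, where $E(z)=\exp\int_1^z\rho$ for $z>0$.

Let $k$ be the greatest common divisor of the indices $n\ge1$ with $F_n\ne0$. By Bézout's identity, $C=E^k$ is rational. A positive power of $C$ is a polynomial, so $C$ is a polynomial. It is positive and increasing on $(0,\infty)$. Thus

$$F=\varphi\big((w+\eta)^kC(z)\big),\qquad \varphi(u)=\sum_{n=0}^D\varphi_nu^n,\quad\varphi_D\ne0.$$

With $\ell=\deg C\ge1$, the bound on daughters reads $D(k+\ell)\le9$. The leading coefficient of $F$ in $w$ is $\varphi_DC^D$. Hence $\varphi_D>0$ and $C^D$ has nonnegative coefficients.

*Claim 1: $C$ has nonnegative coefficients.* This is immediate if $D=1$. Otherwise $\ell\le3$, so $C$ has at most four nonzero terms. Its lowest and highest coefficients are positive because $C>0$ on $(0,\infty)$. Its second-lowest and second-highest nonzero coefficients have the same signs as the corresponding coefficients of $C^D$, so they are positive too.

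*Claim 2: with $u_0=\eta^kC(0)$, the polynomial $\varphi(u_0+t)$ has nonnegative coefficients in $t$.* There are four cases.

- If $\eta=0$, the coefficient of $w^{kn}$ in $F(w,1)$ is $\varphi_nC(1)^n$. So every $\varphi_n\ge0$.
- If $C(0)=0$, let $\kappa z^p$ be the lowest term of $C$. The coefficient of $w^{kn}z^{pn}$ in $F$ is $\varphi_n\kappa^n$. Again every $\varphi_n\ge0$.
- If $u_0>0$ and $k=1$, use $F(w,0)=\varphi(u_0+C(0)w)$. If $u_0>0$ and $\ell=1$, use $F(0,z)=\varphi(u_0+\eta^kC'(0)z)$.
- If $u_0>0$ and $k,\ell\ge2$, then $D\le2$. Here $\varphi(u_0)=F(0,0)\ge0$, the derivative $\varphi'(u_0)$ is a positive multiple of $F_w(0,0)\ge0$, and $\varphi_D>0$.

Now $P=\varphi\big(A(x)^kB(y)^kC(z)\big)$. Set

$$K=B(y)^kC(z)-B(0)^kC(0),\qquad H(x,t)=\varphi\Big(A(x)^k\big[B(0)^kC(0)+t\big]\Big).$$

By Claim 1, $K$ and the argument of $\varphi$ have nonnegative coefficients. The constant term of that argument is at least $u_0$, because $A(0)B(0)-\eta=G(0,0)\ge0$. By Claim 2, $H$ has nonnegative coefficients. This proves Eq. 8, and the statement about $\mathcal S(s)$ follows from Theorem 1.

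*Ten daughters.* Take three leaves, and let

$$C(z)=1+z-\tfrac14z^2+z^3+z^4,\qquad G=\frac{x+y+xy}{3}.$$

Let $F$ be the normalization of $U+U^2$, where $U=(1+3w)C(z)$. We have

$$C^2=1+2z+\tfrac12z^2+\tfrac32z^3+\tfrac{65}{16}z^4+\tfrac32z^5+\tfrac12z^6+2z^7+z^8.$$

Hence $U+U^2=(C+C^2)+3w(C+2C^2)+9w^2C^2$ has nonnegative coefficients. Its total degree is ten, and the edge is of type II with $\eta=1/3$. Putting $Y=(1+y)C(z)$, we obtain

$$P\propto(1+x)Y+(1+x)^2Y^2.$$

Suppose first that all readouts are perfect. By the symmetry between $x$ and $y$, a competing model would give Eq. 8 with PGFs $H$ and $K$, each depending on both of its arguments. They must be polynomials, because $P$ is a polynomial and no cancellation is possible.

The coefficients of $x$ and $x^2$ in $P$ are proportional to $Y+2Y^2$ and $Y^2$. Both are polynomials in $K$, so $Y$ is a polynomial in $K$. That polynomial has degree one, since $Y$ has degree one in $y$ and $K$ depends on $y$. The coefficients of $y$ and $yz^2$ in $K$ then have opposite signs, a contradiction. The clade is therefore identifiable.

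Now use the readout $(1+z)/2$ at $d$. The polynomial $C((1+z)/2)$ has nonnegative coefficients, because its cubic term dominates its quadratic term coefficientwise. The displayed expression for $P$ then has the form of Eq. 8 with $K=(1+y)C((1+z)/2)$. The clade is not identifiable. ∎

*Proof of the Corollary.* If $G$ has neither form, apply Theorems 3 and 1. If it has the first form, take $F=(w+z)/2$. If it has the second, take $F=z(w+\eta)/(1+\eta)$. In both cases the edge is silent and cells at $v$ leave at most two daughters, so Theorem 4 applies. ∎

### 5. Consistency

Fix $s$. The variables $X_iW$ and $X_iX_jW$ are bounded. By Hoeffding's inequality and the Borel–Cantelli lemma, their sample means almost surely lie within $n^{-2/5}$ of their expectations for all large $n$. Since $\mathbb E[X_iW]>0$, the estimated entries of $R(s)$ have errors $O(n^{-2/5})$.

For all large $n$, the threshold $n^{-1/3}$ therefore separates equal entries from unequal ones, and the procedure returns $\mathcal S(s)$. Conditioning on $X\ne0$ multiplies every entry of $R(s)$ by $\mathbb P(X\ne0)$, which does not change the modules. ∎
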